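# The Price of Asking Only about Plausible Alternatives in Noisy Preference Elicitation

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interactive recommender can handle noisy answers by counting the mistakes of each preference model, and comparing only alternatives that are optimal in the best models. We ask what this restriction on queries costs. Say that a strategy has reach $k$ if it only asks about alternatives that are at most $k$ mistakes behind the current runner-up. We construct problems with three criteria and $n$ alternatives that a strategy of reach 0 solves with $\log_2 n+O(1)$ queries when the user makes no errors. With any fixed error rate $0<\rho<1/2$, every strategy of a given constant reach needs $\Omega(n)$ queries on them. The reach needed to avoid an exponential loss is $(1+o(1))\ln\ln n/\ln\frac{1-\rho}{\rho}$. With two criteria, a constant reach always suffices for $O(\log n)$ queries, although the existing Best Split rule can need $\Omega(n^{\log_2(1+\rho)})$.

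*Keywords:* Preference Elicitation, Noisy Search, Query Complexity, Lower Bounds

## 1. Introduction

### 1.1. Motivation

Escamocher, Pourkhajouei, Toffano, Viappiani and Wilson [1] give a fast non-Bayesian method for finding a user's best alternative from unreliable pairwise comparisons. It keeps a finite set of weights vectors, and stops when all those that contradict nearly the fewest answers agree on the best alternative. Until then, two of these vectors have different best alternatives, and the method limits its queries to such pairs.

This limit makes queries cheap to select, and the user sees only serious candidates. However, an alternative that has just lost a comparison may no longer be eligible, and then the answer cannot be checked. We study whether a problem that is easy for such queries without noise remains easy for them with noise.

### 1.2. Searching with Noisy Answers

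When queries are unrestricted, noise costs little. By repetition, any noise-free strategy with $D$ queries yields a noise-tolerant one with $O(D\log D)$ queries [2, 3]. For search on a line, the extra logarithm can be removed by Bayesian bisection or by backtracking [2, 4, 5]. These methods may ask queries that are ineligible here. The analysis in [1] proves asymptotic correctness, but gives no bound on the number of queries under noise.

Several negative results are related to ours. Golovin, Krause and Ray [6] show that certain myopic selection criteria can be exponentially worse than an optimal policy. In linear bandits it can pay to sample arms that are clearly suboptimal [7]. Slivkins, Xu and Zuo [8] characterise when greedy play in a structured bandit can be trapped forever. Boczkowski et al. [9] study search in trees when wrong advice is permanent. In our setting every repeated query gets an independent answer, the restricted algorithm does converge, and the restriction is almost free without noise. Our main lower bound also covers every way of choosing among the eligible queries. We know of no earlier bound of this kind.

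### 1.3. Our Contribution

Our main result (Theorem 1 and Corollary 1) is that with three criteria, an arbitrarily small error rate can raise the cost of restricted elicitation from logarithmic to linear. This holds even for strategies that know the error rate, use Bayesian inference and choose their own stopping rule. We determine how far the restriction must be relaxed, up to an additive $O(\log\log\log n)$. We also show that three criteria are necessary for this effect (Theorem 2), and that the Best Split rule of [1] is polynomially slow already with two (Theorem 3).

Section 2 gives the definitions, and Section 3 derives upper bounds by standard arguments. Section 4 constructs the hard problems and Section 5 analyses them. Section 6 treats two criteria, and Section 7 discusses what remains open.

## 2. Problem Setting

### 2.1. Alternatives and user model

A *problem* with $p$ criteria consists of a set $A\subset\mathbb R^p$ of $n\ge2$ alternatives and a finite set $\mathcal W'$ of *models*, which are non-negative weights vectors summing to 1. The utility of $\alpha$ in model $w$ is $w\cdot\alpha$. We assume that no model is indifferent between two alternatives. We write $\alpha_w$ for the best alternative of $w$, and assume that every alternative is the best for some model.

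The user has an unknown model $w^*\in\mathcal W'$. A query asks which of two alternatives is better. Each answer is wrong with probability $\rho\in(0,\frac12)$, independently of the past. We put
$$\theta=\frac{\rho}{1-\rho}<1,\qquad \sigma=2\sqrt{\rho(1-\rho)}<1 .$$
Implied constants may depend on $\rho$.

### 2.2. Scores, reach and depth

As in [1], $\mathit{mistakes}(w)$ is the number of answers so far that disagree with $w$. The *score* of an alternative is
$$m(\alpha)=\min\{\mathit{mistakes}(w):\alpha_w=\alpha\}.$$
Let $\mu\le\nu$ be the two smallest of the $n$ scores, counted with multiplicity. Alternatives of score $\mu$ are *leaders*. For an integer $\kappa\ge0$, the algorithm of [1] stops when $\nu>\mu+\kappa$ and recommends the leader. We call this the *$\kappa$-stopping rule*.

**Definition 1.** *A strategy is any adaptive, possibly randomised, procedure that asks queries and then recommends an alternative. It has* reach $k$ *if both alternatives of each query have score at most $\nu+k$ when the query is asked.*

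Both query methods of [1] have reach 0. The wider class proposed in [1, Section 3.4] allows all alternatives of score at most $\mu+\kappa$, and so has reach $\kappa$.

**Definition 2.** *The* depth $D$ *of a problem is the least number of queries within which some deterministic strategy of reach 0 leaves only one alternative of score 0, for every user who makes no errors.*

Clearly $\log_2n\le D\le n-1$. Such a strategy always compares two alternatives of score 0, and the winner keeps score 0. Every sequence of answers is therefore consistent with some model, so the strategy finishes within $D$ queries whatever it is told.

### 2.3. A random walk

The difference $X_w=\mathit{mistakes}(w)-\mathit{mistakes}(w^*)$ changes only at queries on which $w$ and $w^*$ disagree (compare [1, Proposition 1]). Its successive values form an initial segment of a random walk $S_0=0,S_1,\dots$, whose steps are $+1$ with probability $1-\rho$ and $-1$ otherwise.

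**Lemma 1.** *Let $r\ge1$ and $k,F\ge0$ be integers.*

*(i) The walk ever hits $-r$ with probability $\theta^r$.*

*(ii) It hits $-r$ before $r$ with probability $\theta^r/(1+\theta^r)$. The expected time to hit one of them is at most $r/(1-2\rho)$.*

*(iii) $\Pr[S_j\le k\text{ for some }j\ge F]\le\sigma^F\theta^{-k/2}$.*

**Proof:** Parts (i) and (ii) are the gambler's ruin formulas. Each step multiplies $\theta^{S_j/2}$ by a factor of mean $(1-\rho)\theta^{1/2}+\rho\theta^{-1/2}=\sigma$. Part (iii) is the maximal inequality for this non-negative supermartingale, started at time $F$. □

## 3. What Restricted Strategies Can Achieve

Given a strategy of reach 0, its *$k$-confirmed version* simulates it as follows. Each query is repeated until one answer leads the other by $k+1$, and that answer is passed to the simulation.

**Lemma 2.** *The $k$-confirmed version has reach $k$. The answers passed on are wrong independently, each with probability $\theta^{k+1}/(1+\theta^{k+1})$. Each costs at most $(k+1)/(1-2\rho)$ queries in expectation.*

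**Proof:** Use primes for quantities in the simulation. Before each actual query,
$$\mathit{mistakes}(w)=c+(k+1)\,\mathit{mistakes}'(w)+e(w),$$
where $c$ does not depend on $w$, and $e(w)\in[0,k]$ comes from the unfinished repetitions. Hence $\nu\ge c+(k+1)\nu'$, while the two queried alternatives have score at most $c+(k+1)\nu'+k$. The other claims are Lemma 1(ii). □

Applying this to a strategy that attains the depth gives the following.

**Proposition 1.** *Every problem of depth $D$ has a strategy of reach $k$ that errs with probability at most $D\theta^{k+1}$ and asks at most $D(k+1)/(1-2\rho)$ queries in expectation.*

Without confirmation there is still a bound that is linear in the number of models.

**Proposition 2.** *Suppose that every query compares two alternatives of score at most $\mu+\kappa$. Then the $\kappa$-stopping rule is met after $O(|\mathcal W'|(\kappa+1))$ queries in expectation, and errs with probability at most $|\mathcal W'|\theta^{\kappa+1}$.*

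**Proof:** Each query has the form $(\alpha_v,\alpha_w)$ with $X_v,X_w\le\kappa$. One of $v,w$ disagrees with $w^*$ on it, and we charge the query to that model. A model is charged at most once for each $j$ with $S_j\le\kappa$ in its walk. By Lemma 1(iii), the expected number of such $j$ is at most $\sum_j\min(1,\sigma^j\theta^{-\kappa/2})=O(\kappa+1)$. An error requires $X_w\le-\kappa-1$ for some $w$, so Lemma 1(i) gives the second claim. □

For constant reach, we will see that the linear dependence cannot be avoided, even when $D$ is logarithmic.

## 4. Construction of the Hard Problems

### 4.1. The idea

The models are placed at the leaves of a ternary tree. Each leaf has *plain* models and *key* models. Comparing the alternatives of keys allows binary search within the leaf, whereas comparing those of plain models tests one candidate at a time.

Without noise, a strategy arrives at the right leaf with all its keys eligible. With noise and small reach, it must sometimes enter a wrong subtree. The geometry ensures that, often enough, a query asked there separates a plain user from the keys of the user's own leaf. The *correct* answers to these queries then make the keys ineligible.

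The pairing of fast and slow tests resembles the example in [6]. The nested cycles of segments used below are in the spirit of Tóth's lower bound for binary plane partitions [10].

### 4.2. Points and tests

Fix a power of two $M\ge2$ and a complete ternary tree of height $L$. The children of a node $u$ are $u_0,u_1,u_2$, with indices modulo 3. A *scheme* assigns to each leaf $M$ plain points $z_1,\dots,z_M$ and $M$ key points $z'_1,\dots,z'_M$ in the plane. The points of a node are those of the leaves in its subtree.

Each node also *owns* some *tests*. These are functions $y-c_1x-c_0$ that vanish at none of the points. We require four properties.

**(T1)** A leaf owns $M$ *single tests* and $M-1$ *order tests*. Among the points of this leaf, the $j$-th single test is positive only at $z_j$. The $j$-th order test is positive exactly at the $z_i$ and $z'_i$ with $i>j$.

**(T2)** An internal node $u$ owns two tests, with the following signs.

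| | points of $u_0$ | points of $u_1$ | plain points of $u_2$ | keys of $u_2$ |
|---|---|---|---|---|
| $a_u$ | − | − | + | + |
| $b_u$ | − | + | + | − |

**(T3)** A test owned outside the subtree of a node $v$ has constant sign on the plain points of $v$, and constant sign on the keys of $v$.

**(T4)** A test owned in the subtree of $u_i$ has opposite signs on the plain points and the keys of $u_{i-1}$.

**Lemma 3.** *For all $L\ge0$ and $\eta>0$ there is a scheme whose plain points are within $\eta$ of $(0,0)$, whose keys are within $\eta$ of $(1,0)$, and whose tests have $|c_0|,|c_1|<\eta$.*

**Proof:** Multiplying all $y$-coordinates and all coefficients $c_0,c_1$ by a small positive number preserves every sign. It is therefore enough to obtain (T1)–(T4) with $x$-coordinates arbitrarily close to 0 and 1. We use induction on $L$, with a small parameter $0<\delta<1/4$.

For $L=0$, take $z_i=(\delta i^2,i)$, $z'_i=(1,i)$, and the order tests $y-j-\frac12$. The $j$-th single test is
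$$\frac{2\delta jy-x-\delta j^2+\delta/2}{2\delta j}.$$
Its numerator is $\delta(\frac12-(i-j)^2)$ at $z_i$, and is negative at every key when $\delta$ is small.

For the inductive step, define
$$\begin{aligned}
P_0&=(0,-1), & Q_0&=(1+\delta^3,\ \delta^3), & \ell_0&=y-x+1,\\
P_1&=(-\delta,0), & Q_1&=(1-\delta,\ 0), & \ell_1&=y,\\
P_2&=(\delta,\delta^2), & Q_2&=(1+2\delta,\ \delta+2\delta^2), & \ell_2&=y-\delta x.
\end{aligned}$$
The new root owns $a=\ell_1-\delta^2/2$ and $b=\ell_0-\delta/2$. Substitution gives these signs.

| | $P_0$ | $Q_0$ | $P_1$ | $Q_1$ | $P_2$ | $Q_2$ |
|---|---|---|---|---|---|---|
| $\ell_0$ | 0 | 0 | + | + | + | − |
| $\ell_1$ | − | + | 0 | 0 | + | + |
| $\ell_2$ | − | − | + | − | 0 | 0 |
| $a$ | − | − | − | − | + | + |
| $b$ | − | − | + | + | + | − |

Take a scheme of height $L-1$ with accuracy $\eta'$. As the $i$-th subtree, use its image under
$$(x,y)\mapsto P_i+x(Q_i-P_i)+(0,y).$$
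This invertible affine map sends non-vertical lines to non-vertical lines and preserves which side is above. It therefore carries tests to tests, with the same signs inside the copy.

As $\eta'\to0$, the plain points of copy $i$ tend to $P_i$, its keys tend to $Q_i$, and all its tests tend to $\ell_i$. For small $\eta'$, the signs of the root's tests, and of one copy's tests at another copy's points, are thus the non-zero entries of the table. With the induction hypothesis, this gives (T1)–(T4). Taking $\delta$ small, and then $\eta'$ small, gives the required $x$-coordinates. □

### 4.3. From tests to queries

Take a scheme with $\eta<1/2$, and add the *type test* $x-\frac12$, which separates the plain points from the keys. List all tests as $h_1,h_2,\dots$ in the following order.

- The type test is first. The others follow level by level, starting at the root.
- At an internal node, $a_u$ precedes $b_u$.
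- At a leaf, the single tests come first. The order tests follow in decreasing order of the largest power of two dividing their index $j$.

Any two points are separated by some test.

Identify the plane affinely with $\{w\in\mathbb R^3:\sum_i w(i)=1\}$, so that all the points have positive coordinates. These points form $\mathcal W'$. Each test can now be written as $h_j(w)=w\cdot f_j$ for a vector $f_j$. For a small $\zeta>0$, give each point $w$ the alternative
$$\alpha_w=\sum_{j:\,h_j(w)>0}\zeta^jf_j .$$

Let $h_j$ be the first test separating points $v$ and $w$, say with $h_j(v)>0$. For every point $z$,
$$z\cdot(\alpha_v-\alpha_w)=\zeta^jh_j(z)+O(\zeta^{j+1}).$$
So for small enough $\zeta$, *the query $(\alpha_v,\alpha_w)$ asks for the sign, at the user's point, of the first test separating $v$ and $w$.* In particular there are no ties, and $\alpha_w$ is the best alternative of $w$.

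Call this problem $\mathcal P(L,M)$. It has $n=2\cdot3^LM$ alternatives, each with one model, and we identify them with the points. By (T1)–(T3), its queries are as follows.

- A plain point and a key give the type test.
- Points of the same type in different children of $u$ give $a_u$ if one is in $u_2$, and $b_u$ otherwise.
- Two plain points of a leaf give a single test of that leaf.
- Two keys of a leaf give an order test of that leaf.

**Proposition 3.** *The depth of $\mathcal P(L,M)$ is at most $2L+\log_2M+1$.*

**Proof:** Suppose that the points of score 0 are exactly those of an internal node $u$. Ask $a_u$, and then $b_u$ if the answer is negative. By (T2), the points of score 0 are now exactly those of one child. At a leaf, repeatedly compare the first and last keys of score 0. By the ordering of the tests, this halves the remaining dyadic block of indices. When only $z_i$ and $z'_i$ remain, compare them. □

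## 5. Analysis of Strategies with Small Reach

### 5.1. Preliminaries and assumptions

Let $L\ge1$. Let the user be a uniformly random plain point $z$ of $\mathcal P(L,M)$, and let $\Lambda$ be its leaf. Consider a strategy of reach $k$. We fix its random choices, and halt it without a recommendation if it tries to ask more than $T$ queries. A query is *costly* if its test has opposite signs at $z$ and at the first key of $\Lambda$.

### 5.2. Showing that costly queries cannot be avoided

**Lemma 4.** *Let $\tau=\theta^{k+1}/3$, and let $F,R\ge1$ be integers. The probability that a test owned by $\Lambda$ is asked with fewer than $F$ costly queries before it is at most*
$$\frac{5R}{2L}+\frac{F}{\tau R}.$$

**Proof:** We divide the run into stages. Stage $j$ has an internal node $u^j$ containing $z$, such that no test owned in its subtree was asked before the stage. The node $u^1$ is the root.

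The stage ends with the first query whose test is owned by a proper descendant $v$ of $u^j$. Let $J_j-1$ be the number of edges shared by the paths from $u^j$ to $v$ and from $u^j$ to $\Lambda$.

If $J_1+\dots+J_j<L$, let $u^{j+1}$ be the ancestor of $\Lambda$ at level $J_1+\dots+J_j$. Its subtree does not contain $v$, so it has the required property. Otherwise we say that the run *arrives* at stage $j$, and there are no more stages. A test owned by $\Lambda$ can be asked only at or after arrival. Put $J_j=0$ for stages that do not start or do not end.

Condition on the transcript before stage $j$ and on $u^1,\dots,u^j$, and write $u=u^j$. Given the transcript, the condition on the nodes says just that $z$ is in $u$. By (T3), the transcript has the same likelihood for all plain points of $u$. Hence $z$ is uniform among them.

Let $t$ be the record of the stage up to the moment when the strategy halts or selects the query that ends the stage.

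*Progress in one stage.* All tests answered in $t$ have constant sign on the plain points of each child of $u$. Given $t$ and the child containing $z$, the point $z$ is therefore uniform among the plain points of that child. It follows that $\Pr[J_j\ge r+1]\le3^{-(r-1)}$ for $r\ge1$, and so
$$\mathrm E[J_j]\le5/2. \tag{1}$$

*Evidence in one stage.* Let $N_a$ and $N_b$ be the numbers of positive minus negative answers so far to $a_u$ and to $b_u$. Divide the points of $u$ into six classes, by child and type. Throughout $t$, the points of each class have equal scores. Each class has at least two points, so its score is at least $\nu$. Thus no point can be queried whose class is more than $k$ behind another class.

The test $b_u$ needs points of the same type from $u_0$ and $u_1$. Their scores differ by $|N_b|$, so $b_u$ is asked only when $|N_b|\le k$.

The test $a_u$ needs a point of $u_2$. Among the tests asked, the plain class of $u_2$ differs from the plain class of $u_1$ only on $a_u$. Likewise, the key class of $u_2$ differs from the key class of $u_0$ only on $a_u$. In both cases the class in $u_2$ is behind by $-N_a$, so $a_u$ is asked only when $N_a\ge-k$.

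Consequently $N_b\le k+1$ and $-N_a\le k+1$ at the end of $t$. Let $\pi_i(t)$ be the probability of $t$ given that $z$ is in $u_i$. By (T2) and (T3),
$$\frac{\pi_0(t)}{\pi_1(t)}=\theta^{N_b}\ge\theta^{k+1},\qquad
\frac{\pi_2(t)}{\pi_1(t)}=\theta^{-N_a}\ge\theta^{k+1}. \tag{2}$$

*Cost of one stage.* Put $\xi_j=0$ if the stage ends with $v$ in the subtree of some $u_i$ while $z$ is not in $u_{i-1}$. Put $\xi_j=1$ in all other cases, including when the stage does not start or does not end. If the stage ends and $\xi_j=1$, its last query is costly by (T4).

For each record $t$ there is an index $i(t)$ such that $\xi_j=1$ whenever the record is $t$ and $z$ is in $u_{i(t)}$. By (2), the conditional probability that $\xi_j=1$ is at least
$$\frac13\sum_t\pi_{i(t)}(t)\ \ge\ \frac{\theta^{k+1}}3\sum_t\pi_1(t)=\tau .$$
The conditioning determines $\xi_1,\dots,\xi_{j-1}$. Hence $\xi_1+\dots+\xi_R$ stochastically dominates the binomial distribution $B(R,\tau)$.

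*Conclusion.* In the event of the lemma, the run arrives at some stage. If this is one of the first $R$ stages, then $J_1+\dots+J_R\ge L$. By (1) and Markov's inequality, this has probability at most $5R/(2L)$.

Otherwise the first $R$ stages all end before any test of $\Lambda$ is asked, so $\xi_1+\dots+\xi_R<F$. The expected wait for $F$ successes in independent trials of probability $\tau$ is $F/\tau$. So this case has probability at most $F/(\tau R)$. □

### 5.3. The lower bound

**Theorem 1.** *For all $\rho\in(0,\frac12)$ and $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $L\ge C(k+1)\theta^{-(k+1)}$, and let the user be a uniformly random plain point of $\mathcal P(L,M)$. Then a strategy of reach $k$ recommends the best alternative within $T$ queries with probability at most*
$$\varepsilon+\frac{T+1}{M}.$$

**Proof:** We may assume that $T\le M-2$. Say that the strategy *names* a plain point when it asks that point's single test or recommends it. Let $G$ be the event that $z$ is named before any order test of $\Lambda$ has been asked.

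To bound $\Pr[G]$, fix $\Lambda$ and the times at which answers are wrong. Consider a fictitious user who is negative on all single tests of $\Lambda$, and agrees with the plain points of $\Lambda$ on all tests not owned by $\Lambda$. Run the strategy against this user, with the fixed errors, until it halts or selects an order test of $\Lambda$. This run names at most $T+1$ points, and does not depend on which plain point of $\Lambda$ is $z$. The real run coincides with it until $z$ is named. Hence $\Pr[G]\le(T+1)/M$.

Now suppose that the strategy succeeds and $G$ fails. Consider the moment when it first selects an order test of $\Lambda$. All keys of $\Lambda$ then have the same score. At least $M-T\ge2$ plain points of $\Lambda$, including $z$, are still unnamed. They have equal scores, so $\nu\le m(z)$.

The query compares two keys of $\Lambda$. The first key $z'_1$ of $\Lambda$ therefore satisfies
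$$X_{z'_1}=m(z'_1)-m(z)\le k .$$
The left side equals $S_j$, where $j$ is the number of costly queries so far. We apply Lemma 4 to the case $j<F$ and Lemma 1(iii) to the case $j\ge F$. The probability of success is then at most
$$\frac{T+1}{M}+\sigma^F\theta^{-k/2}+\frac F{\tau R}+\frac{5R}{2L}.$$
Choose $F=O(k+1)$ with $\sigma^F\theta^{-k/2}\le\varepsilon/3$, and put $R=\lceil3F/(\tau\varepsilon)\rceil$. The result follows whenever $L\ge15R/(2\varepsilon)$, which holds for a suitable $C$. □

Below, the *accuracy* of a strategy is its smallest probability of success over the users in $\mathcal W'$.

**Corollary 1.** *Fix $\rho\in(0,\frac12)$, and put $k_n=\ln\ln n/\ln(1/\theta)$.*

*(i) Fix $k$ and any positive target accuracy. There are three-criteria problems with arbitrarily large $n$ and depth $\log_2n+O(1)$ on which every strategy of reach $k$ needs $\Omega(n)$ queries to attain that accuracy.*

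*(ii) There is a sequence of three-criteria problems of depth $(1+o(1))\log_2n$ with the following property. If*
$$k\le k_n-\frac{3\ln\ln\ln n}{\ln(1/\theta)},$$
*then every strategy of reach $k$ needs $n^{1-o(1)}$ queries to attain any fixed positive accuracy.*

*(iii) Suppose that $k-k_n\to\infty$. On problems of depth $O(\log n)$, with any number of criteria, reach $k$ suffices for accuracy $1-o(1)$ with $O(\log n\log\log n)$ queries in expectation.*

**Proof:** For (i), let $\varepsilon$ be half the target accuracy, fix $L$ as in Theorem 1, and let $M\to\infty$. Proposition 3 gives the depth.

For (ii), take $M=2^h$ and $L=\lceil h/\ln h\rceil$. Then $M=n^{1-o(1)}$, and Proposition 3 again gives the depth. Also
$$(k+1)\theta^{-(k+1)}=O\big(\ln n/(\ln\ln n)^2\big)=o(L),$$
so Theorem 1 eventually applies for every fixed $\varepsilon$.

For (iii), apply Proposition 1 with reach $\min(k,\lceil2k_n\rceil)$. □

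Part (i) covers both query methods of [1], for every $\kappa$ and every way of breaking ties. By Proposition 2 with $\kappa=O(\log n)$, it is tight on these problems up to a logarithmic factor.

## 6. What Happens with Two Criteria

Write the models as $(1-t,t)$, and number the alternatives $\alpha_1,\dots,\alpha_n$ by increasing slope of their utility in $t$. The index of the best alternative is non-decreasing in $t$. The utility of $\alpha_{j+1}$ minus that of $\alpha_j$ is increasing in $t$. Hence a model with best alternative $\alpha_i$ prefers $\alpha_j$ to $\alpha_{j+1}$ exactly when $i\le j$. We call this query *gap $j$*.

### 6.1. A fast rule of reach 0

If only gaps are asked, then $d_j=m(\alpha_{j+1})-m(\alpha_j)$ is the net number of answers favouring $\alpha_j$ at gap $j$. Put $d_0=-\infty$ and $d_n=+\infty$. Our rule keeps every negative $d_j$ to the left of every positive one, so the leaders form an interval $[l,r]$ of indices. It has a parameter $0<\eta\le\frac12$.

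- If $l<r$, ask gap $l$, gap $r-1$ or gap $\lfloor(l+r)/2\rfloor$, with probabilities $\frac{1-\eta}2$, $\frac{1-\eta}2$ and $\eta$.
- If $l=r$, ask whichever of gaps $l-1$ and $l$ has the smaller $|d_j|$, breaking ties with a fair coin.

Each query changes one $d_j$ by 1, and both cases preserve the pattern of signs. The rule has reach 0. Checking the ends of the current interval is an idea from the backtracking search of Feige et al. [2].

**Theorem 2.** *Let $\rho<1/5$, and let $\eta$ be small enough in terms of $\rho$. On every two-criteria problem, this rule meets the $\kappa$-stopping rule after $O(\log n+\kappa)$ queries in expectation, and errs with probability at most $(n-1)\theta^{\kappa+1}$.*

*For every $\rho<1/2$, any fixed reach $k$ with $\theta^{k+1}<1/4$ suffices for error probability $\varepsilon$ with $O(\log(n/\varepsilon))$ queries in expectation.*

**Proof:** Models with the same best alternative agree on all gaps, so Lemma 1(i) gives the error bound.

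Let $\alpha_i$ be the user's best alternative. Put $\Delta=m(\alpha_i)-\mu$ and $g=\nu-\mu$, and define
$$\Psi=\begin{cases}
2\Delta-g&\text{if $\alpha_i$ is not the sole leader,}\\
-2g+1&\text{if it is, and }|d_{i-1}|=|d_i|,\\
-2g&\text{if it is, and }|d_{i-1}|\ne|d_i|.
\end{cases}$$
Call a query *useful* if its correct answer lowers $\Psi$ by at least 1. Up to symmetry there are four cases.

1. Suppose $i<l<r$. A correct answer leaves $\Delta$ unchanged, and at gap $l$ it raises $g$ from 0 to 1. A wrong answer raises $\Delta$ by 1.
2. Suppose $i<l=r$. At gap $l-1$, a correct answer lowers both $\Delta$ and $g$ by 1, while a wrong one raises $\Delta$ by 1 without lowering $g$. At gap $l$, the value $\Delta$ is unchanged. There a wrong answer lowers $g$ by 1, and a correct one raises $g$ by 1, except after a tie, when $g$ is unchanged.
3. Suppose $l\le i\le r$ and $l<r$, so $\Psi=0$. A correct answer gives $\Psi\le0$ and a wrong one gives $\Psi\le2$. If $i$ is an end of $[l,r]$, the gap at that end is useful.
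4. Suppose $l=r=i$. A correct answer lowers $\Psi$ by 1 or 2, and a wrong one raises it by at most 2.

So a correct answer never raises $\Psi$, and a wrong one raises it by at most 2. Unless $l<i<r$, the query is useful with probability at least $(1-\eta)/2$. As $\rho<1/5$, we can choose $\eta$ so that
$$c=(1-\rho)(1-\eta)/2-2\rho>0 .$$
The expected change in $\Psi$ is then at most $2\rho$ if $l<i<r$, and at most $-c$ otherwise.

Next let
$$Z=\sum_{x\ne i}\theta^{(m(\alpha_x)-m(\alpha_i))/2}.$$
Suppose that the indices which a query separates from $i$ carry a fraction $f$ of this sum. The expected new value of $Z$ is then $Z(1-(1-\sigma)f)$. By Jensen's inequality, the expected change in $\ln Z$ is at most $-(1-\sigma)f\le0$.

If $l<i<r$, then gap $l$ separates $i$ from all $x\le l$, and gap $r-1$ separates it from all $x\ge r$. The middle gap separates it from at least $(r-l)/2$ leaders. These carry at least half as much weight as all the indices strictly between $l$ and $r$. Hence $\mathrm E[f]\ge\eta/2$.

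With $B=2(c+2\rho)/(\eta(1-\sigma))$, the potential $\Psi+B\ln Z$ therefore falls by at least $c$ in expectation at every query. It starts at $B\ln(n-1)$. Up to and including the stop we have $g\le\kappa+1$, so $\Psi\ge-2(\kappa+1)$ and $Z\ge\theta^{(\kappa+1)/2}$. Summing the expected decreases bounds the expected number of queries by $O(\log n+\kappa)$.

Finally, if $\theta^{k+1}<1/4$, the answers passed on in Lemma 2 have error rate below $1/5$. The $k$-confirmed version of the rule, with $\kappa=O(\log(n/\varepsilon))$, gives the last claim. □

### 6.2. Best Split is polynomially slow

When there are several leaders, Best Split [1, Method 2] compares two of them so as to divide the models with the fewest mistakes as evenly as possible. Otherwise it compares the leader with an alternative of score $\nu$.

Take the equally spaced models $w_i=(1-i/n,\,i/n)$ for $1\le i\le n$. Take the alternatives defined by
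$$w_i\cdot\alpha_j=2(j+\tfrac14)i-(j+\tfrac14)^2,\qquad 1\le j\le n .$$
For $j<j'$, model $w_i$ prefers $\alpha_j$ to $\alpha_{j'}$ exactly when $i\le\lfloor(j+j')/2\rfloor$. We call this number the *cut* of the query. The problem has depth $\lceil\log_2n\rceil$.

**Theorem 3.** *Let $\gamma=\log_2(1+\rho)$, and run Best Split on this problem with user $w_1$, any $\kappa$ and any tie-breaking. If it errs with probability at most $\frac12(1-(2/3)^\gamma)$, then it asks at least $n^\gamma/2-1$ queries in expectation.*

**Proof:** We maintain consecutive intervals $I_1,\dots,I_r$ that partition an initial segment $[1,e]$ of the indices. The score is constant on each interval and strictly decreases from one to the next. Initially the only interval is $[1,n]$.

A query with cut $c\ge e$ leaves the list unchanged. If $c<e$, a correct answer discards all indices beyond $c$. A wrong answer instead divides the interval containing $c$ just after $c$. Both operations preserve the stated properties.

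Consider a query $(\alpha_j,\alpha_{j'})$ with $j<j'$ and $c<e$. Let $I$ be the interval containing $j$, let $s=|I|$, and let $t$ be the number of its indices that are at most $c$.

- Suppose there are several leaders. Then $j$ is one, so $I=I_r$, and $I$ consists of the leftmost leaders. Any left–right division of the leaders can be obtained by comparing two consecutive ones. Hence $t\ge(s-1)/2$.
- Suppose there is a sole leader. It is $j'$, since $j<e$ and $m(\alpha_e)\le m(\alpha_j)$. It lies beyond $I$, so the formula for the cut gives $t>s/2$. As $m(\alpha_j)=\nu$, either $I=I_r$, or $I=I_{r-1}$ and $I_r=\{e\}$.

In both cases $c\in I$. Let $\Phi=\sum_h|I_h|^\gamma$. The term $s^\gamma$ is replaced by terms with expected sum $t^\gamma+\rho(s-t)^\gamma$. This is concave in $t$, and equals $s^\gamma$ at both $t=s/2$ and $t=s$. It is therefore at least $s^\gamma$ between them. At $t=(s-1)/2$ it is at least $(s-1)^\gamma\ge s^\gamma-1$. In the second case the term for $\{e\}$ may also be lost. In either case, $\Phi$ falls by at most 1 in expectation.

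The bounds on $t$ also preserve the following invariant: the total size of the intervals after $I_h$ is at most $|I_h|+1$. The integers $R_h=\sum_{q\ge h}|I_q|$ thus satisfy
$$R_{h+1}\le\min\{R_h-1,\ (R_h+1)/2\}\le\tfrac23R_h .$$
Hence $\Phi\le n^\gamma/(1-(2/3)^\gamma)$ at all times.

If the recommendation is correct, then $\alpha_1$ is the sole leader and $\Phi=1$. The expected final value of $\Phi$ is therefore at most $1+n^\gamma/2$. Its initial value is $n^\gamma$, and optional stopping gives the result. □

## 7. Conclusions and Discussion

Counting mistakes can be used both to decide when to stop and to decide what may be asked. We have shown that the second use can be exponentially costly, on problems where it costs almost nothing without noise. A simple remedy is to allow a query to be repeated until one answer leads by about $\ln D/\ln(1/\theta)$, even after one of its alternatives has left the shortlist. For problems of logarithmic depth, Corollary 1 shows that no strategy can manage in general with an asymptotically smaller reach.

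These are worst-case, asymptotic results, and they are consistent with the good experimental performance reported in [1]. The models of $\mathcal P(L,M)$ are carefully placed, and its utility differences span many orders of magnitude. The problem in Theorem 3 is very regular, but its exponent is only about $0.14$ when $\rho=0.1$.

Three questions remain open. The first is whether the separation persists when $\mathcal W'$ is sampled uniformly from the simplex. The second is whether the $O(\log\log\log n)$ gap in Corollary 1 can be closed. The third is whether reach 0 suffices for logarithmic search with two criteria at every error rate below $1/2$.
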